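# NECESSARY AND SUFFICIENT CONDITIONS FOR THE ARCTANGENT LAW AND LIMIT THEOREMS FOR LINEAR SYSTEMS WITH I.I.D. RANDOM COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Square systems of linear algebraic equations (SLAE) are considered whose coefficients and right-hand sides are independent and have one fixed nondegenerate distribution. No moments, centering or symmetry are assumed. It is proved that Girko's arctangent law holds if and only if this distribution is attracted to the normal law. A component of the solution is bounded in probability if and only if Feller's condition of stochastic compactness holds. All joint limit laws of the components are found, together with their domains of attraction. These assertions are derived from a limit theorem for triangular arrays, which assumes asymptotic invertibility and a limiting Lévy exponent of at least power growth. Under Feller's condition the normalized least singular value is shown to obey Edelman's law.

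## 1. INTRODUCTION

The distribution of the solution of a large system $Ax=b$ with random coefficients is one of the basic objects of random linear algebra. Among the unsolved problems listed in [Girko, Babanin (1993)] is that of proving limit theorems for the components $x_k$ under general conditions. The result singled out there is the arctangent law [Girko (1980)]: if the elements of $A$ and $b$ are independent, with mean 0, variance 1 and bounded moments of order $4+\delta$, then
$$\lim_{n\to\infty}P\{x_k<z\}=\tfrac12+\pi^{-1}\arctan z .$$

We mention the closest other works. For exactly symmetric stable elements Girko showed that $x_k$ is a ratio of two independent stable variables; see [Feinberg (2002)]. The normal vector to a random hyperplane is asymptotically Gaussian for subgaussian elements [Nguyen, Vu (2018)]. The law of the least singular value is universal under a high moment condition [Tao, Vu (2010)]. For Lévy matrices, whose elements are symmetric stable or perturbations of these, eigenvector components are asymptotically mixtures of Gaussian variables [Aggarwal, Lopatto, Marcinek (2021)], and the least singular value was treated for almost all indices in [Louvaris (2022)].

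As far as we know, the following questions remained open even for identically distributed elements:

1) which condition is necessary and sufficient for the arctangent law;

2) when the components of the solution stay bounded in probability;

3) which joint limit laws they can have, and for which distributions of the elements.

Theorem 2 answers these questions for an arbitrary fixed distribution. It rests on Theorem 1, in which the distribution may depend on $n$.

The main observation is that the solution does not depend on the order of the equations. We may therefore impose last a few atypical equations, those having many large coefficients of comparable size. They act as Gaussian equations even when a typical row is far from Gaussian.

## 2. NEW ASSERTIONS FOR SLAE WITH IDENTICALLY DISTRIBUTED COEFFICIENTS

**Definition.** A sequence of real random variables $a=a^{(n)}$ *has exponent* $\varphi$ if, for an independent copy $\tilde a$,
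$$\lim_{n\to\infty}\frac n2\,E\big[1-e^{-t(a-\tilde a)^2}\big]=\varphi(t),\qquad t>0, \tag{1}$$
where $\varphi(0+)=0$ and $\varphi(t)\ge ct^\beta$ for $t\ge1$, with some $c,\beta>0$.

Here $n$ may run through any infinite set of integers. As a limit of Bernstein functions, $\varphi$ has the form
$$\varphi(t)=\sigma^2t+\int_0^\infty(1-e^{-ts})\,\Pi(ds).$$

### 2.1. Statement of the problem

The elements of the $(n\times n)$ matrix $A$ and of the vector $b$ are independent copies of $a$. Put $x=A^{-1}b$, and $x=0$ if $\det A=0$. It is required to find the limit distribution of $(x_1,\dots,x_k)$ for fixed $k$. Multiplication of $a$ by a nonzero constant does not change $x$.

### 2.2. Some remarks

Unlike Girko's theorem, our assertions require identical distributions.

Several devices are taken from earlier works. Projection on the complement of almost all columns, and the sampling of rows in Corollary 1, come from [Tao, Vu (2010)]. Lemma 1 combines the notion of incompressibility [Rudelson, Vershynin (2008)] with the small-ball method [Koltchinskii, Mendelson (2015)]. Lemma 2(b) is a bound of the type of [Halász (1977)]. Lemma 3 uses test projections as in [Rudelson, Vershynin (2015)]. The last step of Lemma 6 is the phenomenon of [Sudakov (1978)]. Equation (3) below has the form of the cavity equations in [Mézard, Parisi (1986)] and [Bordenave, Caputo, Chafaï (2011)]. Monotonicity and mass transport were applied to such equations in [Salez (2013)].

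### 2.3. The class of limit laws

Let $G$ be a law on $[0,\infty)$ with finite positive mean. Let $g,g_i$ be independent with law $G$, and let $\{s_i\}$ be an independent Poisson process of intensity $\Pi$. Put
$$S_G=\sigma^2Eg+\sum_i s_ig_i,\qquad\text{so that}\qquad Ee^{-tS_G}=\exp\{-E\varphi(tg)\}. \tag{2}$$
By the conditions on $\varphi$, we have $0<S_G<\infty$, and $1/S_G$ has all moments. Denote the law of $1/S_G$ by $F(G)$. The map $F$ reverses stochastic order, and $F(cG)=c^{-1}F(G)$, where $cG$ denotes the law of $cg$.

The law of $1/S$ is a fixed point of $F$ exactly when
$$Ee^{-tS}=\exp\{-E\varphi(t/S)\}\quad(t>0),\qquad 0<S<\infty,\quad ES^{-1}<\infty. \tag{3}$$
For independent copies $S_j$ of such an $S$ and independent standard normal variables $\eta_j$, put
$$X_j=\frac{\eta_j}{\eta_0}\sqrt{\frac{S_0}{S_j}},\qquad j=1,2,\dots \tag{4}$$

## 3. LIMIT THEOREMS FOR THE SOLUTIONS OF SLAE

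**Theorem 1.** *Let $a^{(n)}$ have exponent $\varphi$, and let $P\{\det A=0\}\to0$. Then exactly one law satisfies (3), and for every $k$*
$$(x_1,\dots,x_k)\Rightarrow(X_1,\dots,X_k).$$

We first fix notation. Let $f$ be the characteristic function of $a$, and let $\xi=a-\operatorname{med}a$. A *row* $\mathbf a\in\mathbb R^N$ consists of independent copies of $a$. Put
$$q(u)=E\min(1,u^2\xi^2),\qquad p(u)=nq(u),\qquad \psi(w)=\sum_iq(w_i).$$
The function $\sqrt\psi$ is subadditive, and $q(u)\le q(tu)\le t^2q(u)$ for $t\ge1$. By the symmetrization inequalities, replacing $\xi$ with $a-\tilde a$ changes $q$ by at most an absolute factor.

Truncation and Chebyshev's inequality give
$$\inf_cP\{|\langle\mathbf a,w\rangle-c|>t\}\le(1+t^{-2})\psi(w). \tag{5}$$
The Kolmogorov–Rogozin–Esseen inequality [Petrov (1975), Ch. III] gives
$$\sup_cP\{|\langle\mathbf a,w\rangle-c|\le1\}\le C\psi(w)^{-1/2}. \tag{6}$$

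**Lemma 1.** *For every $\delta>0$ there is $\varepsilon>0$ with the following property. Let the law of $a$ be arbitrary, $Nq(u)\le\varepsilon$, and $N/2\le m\le N$. Take $m$ independent rows. With probability tending to 1 as $N\to\infty$, uniformly in the law, every vector $w$ orthogonal to these rows with $\#\{i:|w_i|>u\}\le\varepsilon N$ satisfies*
$$P_{\mathbf a}\{|\langle\mathbf a,w\rangle|\le1\}\ge1-\delta,$$
*where $\mathbf a$ is a new row.*

*Proof.* Write $w=w'+w''$, where $w'$ has at most $\varepsilon N$ nonzero coordinates and $\|w''\|_\infty\le u$. Let $\xi^\circ$ be the variable $\xi1\{|\xi|\le1/u\}$ minus its mean. Then $|u\xi^\circ|\le2$ and $E(u\xi^\circ)^2\le q(u)$.

Call a row regular if all its elements satisfy $|\xi|\le1/u$. This has probability at least $1-\varepsilon$. For a regular row, $\langle\mathbf a,w''\rangle=c+\langle\xi^\circ,w''\rangle$, where $c$ depends on $w''$ but not on the row.

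Define $h$ by $e^{2h}=1/\varepsilon$. For any signs $e_j,e_i'$, Bennett's bound gives
$$E\exp\Big(hu\sum_{j,i}e_je_i'\xi^\circ_{ji}\Big)\le\exp\big(e^{2h}mNq(u)\big)\le e^N .$$
Hence, outside an event of probability $4^Ne^{-2N}$,
$$\sum_j|\langle\xi_j^\circ,w''\rangle|\le3N/h\qquad\text{for all }\|w''\|_\infty\le u.$$
With probability tending to 1, at most $2\varepsilon m$ rows are irregular. Since $w$ is orthogonal to the rows, all but a fraction $2\varepsilon+12/h$ of them lie in the slab
$$\{\mathbf a:|\langle\mathbf a,w'\rangle+c|\le1/2\}.$$

For large $N$, slabs with such sparse normals cut out at most $(C/\varepsilon)^{C\varepsilon N}$ subsets of any $2m$ points. Let $\varepsilon$ be small. By the Vapnik–Chervonenkis inequality, with probability tending to 1 the frequencies of all these slabs are within $\delta/2$ of their probabilities.

Finally, a new row is regular and satisfies $|\langle\xi^\circ,w''\rangle|\le1/2$ with probability at least $1-5\varepsilon$. It suffices to have $7\varepsilon+12/h\le\delta/2$. ∎

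From now until the end of the proof of Theorem 1, its conditions are assumed. Add to every element an independent normal variable of variance $o(1/n)$, so small that $x$ changes by $o(1)$ in probability. This is possible because $P\{\det A=0\}\to0$. Since
$$Ee^{-t(a-\tilde a)^2}=E|f(\sqrt{2t}\,\eta)|^2,$$
the expression in (1) can only increase, and it does so by $o(1)$. Thus we may assume that all minors are almost surely nonzero and that $q$ is strictly increasing on $[0,\infty)$. By (1), the upper and lower limits of $p(u)$ are comparable with $\varphi(u^2)$.

The variables $\xi$ are infinitesimal, and by (5) the centered row sums are tight. It suffices to treat a further subsequence of any given subsequence. We may therefore assume that, for some constants $\mu_n$,
$$n\log\big(f(t)e^{-i\mu_nt}\big)\to-\chi(t)$$
locally uniformly. Here $e^{-\chi}$ is infinitely divisible, $|\chi(t)|\le C(1+t^2)$, and the Lévy measure $L$ is the vague limit of $nP\{\xi\in\cdot\}$ on $\mathbb R\setminus\{0\}$. Since $\operatorname{Im}\chi$ is odd, dominated convergence gives
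$$\varphi(t)=E\chi(\sqrt{2t}\,\eta). \tag{7}$$
So $\sigma^2$ is the Gaussian component of $\chi$, and $\Pi$ is the image of $L$ under squaring.

Let $\varepsilon_0$ correspond to $\delta=0.1$ in Lemma 1. Fix $u_0>0$ with $\limsup p(u_0)<\varepsilon_0$. Fix $D$ such that the right side of (6) is less than $0.9$ when $\psi\ge D$.

A *$k$-kernel* $V\subset\mathbb R^N$ is the orthogonal complement of $N-k$ independent rows, where $k$ and $N-n$ are fixed. Its nonzero vectors have fewer than $k$ zero coordinates, so the set $K=\{w\in V:\psi(w)\le D\}$ is compact for large $n$.

The *frame* of $V$ is an $(N\times k)$ matrix $Z$ mapping the unit ball onto the ellipsoid of least volume containing $K$. It is unique up to an orthogonal factor on the right, which we choose uniformly at random. Its rows $z_i\in\mathbb R^k$ are then exchangeable. For a new row $\mathbf a$, put $y=Z^T\mathbf a$.

**Lemma 2.** *The following assertions hold, with constants depending on $k$.*

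*(a) $\#\{i:|z_i|>M\}\le Cn/p(M)$ for all $M>0$. With probability tending to 1, for every unit vector $\theta$ more than $\varepsilon_0N$ indices satisfy $|\langle z_i,\theta\rangle|>u_0$.*

*(b) With probability tending to 1,*
$$P_{\mathbf a}\{|Z^T\mathbf a|\le1/t\}\le Cp(t)^{-k/2}\qquad\text{for all }t>0. \tag{8}$$

*(c) The vectors $z_1$ and $y$ are bounded in probability.*

*(d) If a kernel with frame $Z_1$ is contained in $V$, possibly after appending a zero coordinate, then $Z_1=ZT$ with $T$ bounded in probability.*

*Proof.* (a) For unit $\theta$ we have $\psi(Z\theta)\ge D$, so the second assertion follows from (6) and Lemma 1. By John's theorem, $Z\theta\in\sqrt k\operatorname{conv}K$. Carathéodory's theorem then gives $\psi(Z\theta)\le k(k+1)^2D$. Summing over the coordinate vectors $\theta$, we obtain $\sum_iq(|z_i|)\le C$, which proves the first assertion.

(b) Fix $M\ge1$ such that, for large $n$, at most $\varepsilon_0N/4$ of the $z_i$ are longer than $M$. As long as at most $\varepsilon_0N/2$ of the others have been used, (a) provides an unused one at distance greater than $u_0$ from any given proper subspace. We can thus select $2l\ge cn$ disjoint $k$-tuples of vectors of length at most $M$, each tuple having determinant at least $u_0^k$ in modulus.

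Apply Esseen's lemma, then Hölder's inequality over the tuples, then a linear change of variables for each tuple:
$$P_{\mathbf a}\{|y|\le1/t\}\le Ct^{-k}\int_{|\theta|\le t}\prod_i|f(\langle z_i,\theta\rangle)|\,d\theta\le C\Big(\frac1t\int_{-Mt}^{Mt}|f(s)|^{2l}ds\Big)^k .$$
The mean of a nonnegative characteristic function over $[-t,t]$ is at most a constant times the concentration function at scale $1/t$. By (6), the last bracket is therefore at most $C(lq(Mt))^{-1/2}$.

(c) For $z_1$ use (a) and exchangeability. Given $\delta$, take $\varepsilon$ from Lemma 1 and $u>0$ with $\limsup p(u)<\varepsilon$. Take $M$ such that at most $\varepsilon N$ of the $z_i$ are longer than $M$. Now apply Lemma 1 to the columns of $uZ/M$.

(d) For unit $\theta$, the vector $Z_1\theta=ZT\theta$ has more than $\varepsilon_0N$ coordinates exceeding $u_0|T\theta|$ in modulus. By (a) for $Z_1$, fewer than $\varepsilon_0N$ of them exceed a large constant. ∎

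**Lemma 3.** *For every $s\ge1$, the variables $N^{-1}\sum_ip(|z_i|)^s$ are bounded in probability.*

*Proof.* Let $b_1,\dots,b_N\in\mathbb R^{N-k}$ be the columns of the matrix defining $V$, so that $\sum_jb_jz_j^T=0$. Fix an integer $l>2s$ and a set $\mathcal R$ of $k+l$ indices. The orthogonal complement of the columns outside $\mathcal R$ is an $l$-kernel. Denote its frame by $U$.

Let $\mathcal E$ be the event that $U$ satisfies (8), with $l$ in place of $k$, and that $|U^Tb_j|\le M$ for $j\in\mathcal R$. By Lemma 2, $\liminf P(\mathcal E)$ is arbitrarily close to 1 when $M$ is large.

Take $i\notin\mathcal R$ and fix all columns except $b_i$. If $\mathcal E$ holds for some value of $b_i$, there is a matrix $U_i$ satisfying the same bound (8), with
$$U_i^Tb_j=0\quad(j\notin\mathcal R\cup\{i\}),\qquad|U_i^Tb_j|\le M\quad(j\in\mathcal R).$$
These conditions do not involve $b_i$. Fix one such matrix. For *every* value of $b_i$ we then have
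$$|U_i^Tb_i|\,|z_i|\le\zeta:=1+M\sum_{j\in\mathcal R}|z_j| .$$
Integrating first over $b_i$, we get
$$P\{\mathcal E,\ |z_i|/\zeta\ge t\}\le Cp(t)^{-l/2}.$$
Hence $E[1_{\mathcal E}\,p(|z_i|/\zeta)^s]\le C$. It remains to note that $p(|z_i|)\le\zeta^2p(|z_i|/\zeta)$ and that $\zeta$ is bounded in probability. ∎

Let $\nu_n=N^{-1}\sum_i\delta_{z_i}$, and let $\lambda_n$ be the conditional law of $y$ given $Z$. By Lemma 2(c) these random measures are tight. Any limit in distribution $(\nu,\lambda)$ along a subsequence will be called a *limit pair*.

**Lemma 4.** *Almost surely $\nu$ has all moments, the matrix $\Sigma=\int zz^Td\nu$ is invertible, and*
$$\hat\lambda(\theta)=\exp\Big\{i\langle\gamma,\theta\rangle-\int\chi(\langle\theta,z\rangle)\,\nu(dz)\Big\},\qquad|\Sigma^{-1/2}\gamma|\le C_0, \tag{9}$$
*for a vector $\gamma$ and a nonrandom constant $C_0$ that does not depend on $k$.*

*Proof.* By Skorokhod's representation we may assume, along a subsequence, that the pairs and the averages of Lemma 3 with integer $s$ converge almost surely. The moments of $\nu$ are finite by Lemma 3 and the power growth of $\varphi$. Invertibility of $\Sigma$ follows from Lemma 2(a).

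Take $M$ with $\nu\{|z|=M\}=0$, and split $y=\sum_ia_iz_i$ according as $|z_i|\le M$ or not. After centering, the characteristic function of the first part tends to
$$\exp\Big\{-\int_{|z|\le M}\chi(\langle\theta,z\rangle)\,d\nu\Big\}.$$
Lemma 3 with $s=2$ gives $\sum_{|z_i|>M}q(|z_i|)=O(1/p(M))$. By (5), the second part is negligible after centering as $M\to\infty$. This proves the formula for $\hat\lambda$.

Let $\langle\Sigma\theta,\theta\rangle\le c$, where $c<\varepsilon_0u_0^2$. Then $\nu\{|\langle\theta,z\rangle|\ge u_0\}<\varepsilon_0$, and Lemma 1 gives
$$\lambda\{|\langle\theta,y\rangle|\le1\}\ge0.9.$$
Moreover, $|\chi(t)|\le\delta+C_\delta t^2$ for every $\delta>0$. So, if $c$ is small in terms of $\chi$ alone, the formula for $\hat\lambda$ gives
$$\lambda\{|\langle\theta,y-\gamma\rangle|\le1\}\ge0.9.$$
Therefore $|\langle\theta,\gamma\rangle|\le2$, and we may take $C_0=2/\sqrt c$. ∎

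After the change of variables $\Sigma^{-1/2}$, we say that the pair is in *standard coordinates*.

Suppose $L\ne0$. Choose a compact interval $I$ with $0\notin I$, $L(I)>0$ and $L(\partial I)=0$. A *$J$-row* is obtained from an ordinary row by choosing $J$ distinct positions at random and redrawing the elements there under the condition $\xi\in I$.

**Lemma 5.** *Fix $J$. If a fixed number of the rows defining a kernel are replaced with independent $J$-rows, the law of the kernel changes by $o(1)$ in total variation.*

*Proof.* The density of a $J$-row with respect to an ordinary row is $\ell=\binom BJ/E\binom BJ$, where $B$ counts the elements with $\xi\in I$. The variable $B$ is binomial with mean tending to $L(I)$, so $E\ell^2$ is bounded.

Replacing a uniformly chosen one of $m$ ordinary rows produces the density $m^{-1}\sum_j\ell(\mathbf a_j)$. This differs from 1 by $O(m^{-1/2})$ in $L^1$. The kernel does not depend on the order of the rows, and the replacement can be repeated. ∎

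**Lemma 6.** *Let $(\nu,\lambda)$ be a limit pair of an $r$-kernel, in standard coordinates. Almost surely there is a law $G$ with mean 1 such that $\nu$ is the law of $\sqrt g\,\eta$ and $\lambda$ is the law of $\sqrt{S_G}\,\eta$. Here $\eta$ is an independent standard normal vector in $\mathbb R^r$.*

*Proof.* Let $\Delta(\nu,\lambda)$ be $\min(1,|\gamma|)$ plus the Prokhorov distance from $\nu$ to the closed set of all laws of the form $\sqrt g\,\eta$. By (2), (7) and (9), it suffices to show that $E\Delta=0$.

*Step 1.* Fix a large $k$. Form a $k$-kernel with frame $Z$, and pass to a subsequence along which it has a limit pair $(\nu^*,\lambda^*)$. Work in the standard coordinates of this pair. For an $r$-dimensional subspace $W\subset\mathbb R^k$, let $\Delta(W)$ be the value of $\Delta$ at the orthogonal projection of $(\nu^*,\lambda^*)$ on $W$. This is a continuous function of $W$.

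Suppose first that $L\ne0$, and add $k-r$ independent $J$-rows. By Lemma 5, the limit pair of the resulting $r$-kernel has the same law as $(\nu,\lambda)$. The images of the new rows under $Z^T$ converge, jointly with the pair of the $k$-kernel, to
$$y_l^J=y_l+\sum_{j=1}^Jt_{lj}z_{lj},\qquad l=1,\dots,k-r .$$
Given $(\nu^*,\lambda^*)$, all variables on the right are independent, with $y_l\sim\lambda^*$, $z_{lj}\sim\nu^*$ and $t_{lj}\sim L(\cdot\mid I)$. Here we used that the discarded values of $\xi$ tend to zero in probability.

By Lemma 2(d), along a further subsequence the limit pair of the $r$-kernel is a linear image of $(\nu^*,\lambda^*)$. By Lemma 4 the linear map has rank $r$. In standard coordinates it is the projection on a subspace orthogonal to all $y_l^J$. Hence, for every $J$,
$$E\Delta\le E\max\{\Delta(W):W\perp y_1^J,\dots,y_{k-r}^J\}. \tag{10}$$

*Step 2.* Let $J\to\infty$. Put $\bar z=\int z\,d\nu^*$ and $\mathcal H=\bar z^\perp$, a subspace of dimension $k'\ge k-1$. By the law of large numbers, $y_1^J/J\to(Et_{11})\bar z$, and $Et_{11}\ne0$. By the central limit theorem, the vectors $(y_l^J-y_1^J)/\sqrt J$ converge jointly to differences of independent Gaussian vectors. The projections of these Gaussian vectors on $\mathcal H$ are spherical and nondegenerate.

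The maximum in (10) depends only on the span of the vectors, and it is a bounded upper semicontinuous function of them. Therefore
$$E\Delta\le E\max\{\Delta(W):W\subset W_0\}, \tag{11}$$
where, given the pair, $W_0$ is a uniformly distributed subspace of $\mathcal H$ of dimension $r'\in\{r,r+1\}$.

If $L=0$, then $\lambda^*$ is itself normal with a nonzero scalar covariance matrix. Adding ordinary rows and taking their differences gives (11) with $\mathcal H=\mathbb R^k$.

*Step 3.* By (9), the projection on $W_0$ of the vector $\gamma$ of the pair $(\nu^*,\lambda^*)$ has mean square at most $C_0^2r'/k'$.

Let $\nu^\circ$ be the projection of $\nu^*$ on $\mathcal H$. Its matrix of second moments is the identity, so its characteristic function is 1-Lipschitz. Represent $W_0$ as the range of a $(k'\times r')$ matrix $\Gamma$ with independent $N(0,1/k')$ elements. For $\tau\in\mathbb R^{r'}$,
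$$E_\Gamma\hat\nu^\circ(\Gamma\tau)=\int e^{-|\tau|^2|z|^2/(2k')}\,\nu^\circ(dz),\qquad\operatorname{Var}_\Gamma\hat\nu^\circ(\Gamma\tau)\le\frac{2|\tau|^2}{k'},$$
the latter by the Gaussian Poincaré inequality. The mean is the characteristic function of a law $\sqrt g\,\eta$ with $Eg=1$.

Moreover, $\Gamma^T\Gamma$ tends to the identity in probability, and all the laws involved have bounded second moments. Thus the Prokhorov distance between the projection of $\nu^*$ on $W_0$ and this mixture tends to zero in probability as $k\to\infty$, uniformly in $\nu^*$. Projecting further on $W\subset W_0$ does not increase the distance. So the right side of (11) tends to zero, while the left side does not depend on $k$. ∎

**Lemma 7.** *Let $G,H$ be laws with finite positive means such that $H=cF(G)$ and $G=c'F(H)$ for some $c,c'>0$. Then $F$ has exactly one fixed point, and $G$ and $H$ are its dilations.*

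*Proof.* If $\Pi=0$, all values of $F$ are point masses and the assertion is immediate. Let $\Pi\ne0$. Put
$$\kappa(t)=\sigma^2t+\int\frac{st}{1+st}\,\Pi(ds),\qquad[G,H]=E\kappa(gh),$$
where $g\sim G$ and $h\sim H$ are independent. On laws on $(0,\infty)$ with finite mean, this form is finite, symmetric and strictly increasing in the stochastic order.

Divide the first formula in (2) by $S_G$ and apply Mecke's formula. With $g$ independent of $S_G$, this gives, for every $G$,
$$1=\sigma^2Eg\,ES_G^{-1}+E\int\frac{sg}{S_G+sg}\,\Pi(ds)=[G,F(G)]. \tag{12}$$
Rescale $H$ so that $c=1$. Then $[G,H]=1=[G/c',H]$, whence $c'=1$. Call a pair with $H=F(G)$ and $G=F(H)$ a cycle.

Take two cycles $(G,H)$ and $(G',H')$. Let $G^+$ be the stochastic maximum of $G,G'$, and $H^-$ the stochastic minimum of $H,H'$. Then $F(G^+)\le H^-$ and $G^+\le F(H^-)$. By (12),
$$1=[G^+,F(G^+)]\le[G^+,H^-]\le[F(H^-),H^-]=1 .$$
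Hence $F(G^+)=H^-$. In other words, the law of $S_{G^+}$ is the least stochastic upper bound of the laws of $S_G$ and $S_{G'}$.

Couple $g\sim G$ and $g'\sim G'$ by their quantiles, so that $\max(g,g')\sim G^+$. Construct the three sums (2) from one marked Poisson process. Then $S_{G^+}\ge\max(S_G,S_{G'})$, and by minimality equality holds almost surely.

If both $\{g>g'\}$ and $\{g<g'\}$ had positive probability, marks of both kinds would occur together with positive probability, and the inequality would be strict. So one of these events is null.

Apply this to the cycles $(tG',H'/t)$ for all $t>0$. It follows that $g/g'$ is constant. In particular, since $(H,G)$ is a cycle, $H=tG$ for some $t$. Then $\sqrt t\,G$ is a fixed point, and none of its other dilations is fixed. ∎

*Proof of Theorem 1.* For each $n$ take an infinite array of independent copies of $a$. Let $A_{i,j}$ be its $(i\times j)$ corner, with $A_{n,n+1}=(A,b)$. Pass to a subsequence along which the countably many tight objects used below converge jointly.

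The right kernels of $A_{n,n+1}$ and $A_{n-r,n}$ are both contained in that of $A_{n-r,n+1}$. By Lemmas 2(d) and 6, all these kernels, for all $r\ge1$, have the same random mixing law $G$ in the limit. Likewise the left kernels of $A_{n+1,n}$ and $A_{n,n-r}$ have a common random mixing law $H$.

Let $v$ be the frame of the right kernel of $(A,b)$. Number its coordinates from the end as $v_{(0)},v_{(1)},\dots$, and denote the corresponding columns by $b_{(j)}$. Let $U$ be the frame of the left kernel of $A_{n,n-r}$. Then
$$\sum_{j=0}^rv_{(j)}\,U^Tb_{(j)}=0,$$
and these $r+1$ columns are independent of $U$.

By Lemma 6, up to a common invertible linear map, the vectors $U^Tb_{(j)}$ converge to independent standard normal vectors multiplied by $\sqrt{S_j}$. Given $H$, the $S_j$ are independent copies of $S_H$. The kernel of a standard Gaussian $(r\times(r+1))$ matrix is a uniformly distributed line. Since $r$ is arbitrary, the limit of the ratios $v_{(j)}/v_{(0)}$ has, given $H$, the form (4) with these $S_j$.

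On the other hand, by exchangeability the limits of the $v_{(j)}$ are conditionally independent, with the law of $\sqrt g\,\eta$ up to a common factor. Comparing the empirical distributions of the two limiting sequences, we obtain $G=c'F(H)$ almost surely, with a random $c'>0$. Transposition gives $H=cF(G)$.

By Lemma 7, equation (3) has a unique solution $S$, and $S_H$ is distributed as a multiple of it. Finally, $x_j=-v_j/v_{(0)}$, and the components of $x$ are exchangeable. The limit depends only on $\varphi$, hence not on the subsequence. ∎

**Theorem 2.** *Let the law of $a$ be nondegenerate and independent of $n$. Put*
$$R(t)=\frac{t^2P\{|a|>t\}}{E[a^2;\,|a|\le t]} .$$

*(i) The component $x_1$ is bounded in probability if and only if*
$$\limsup_{t\to\infty}R(t)<\infty. \tag{13}$$
*In this case every subsequential limit of the sequence of components has the form (4) for some exponent $\varphi$.*

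*(ii) The arctangent law holds if and only if $R(t)\to0$, that is, if and only if $a$ belongs to the domain of attraction of the normal law.*

*(iii) The vectors $(x_1,\dots,x_k)$ converge in distribution for every $k$ if and only if either $R(t)\to0$, or $P\{|a|>t\}$ varies regularly with index $-\alpha$, $0<\alpha<2$. The limit is (4). In the first case $S$ is constant, and in the second it is positive stable of index $\alpha/2$.*

*Proof.* For every fixed nondegenerate law, $P\{\det A=0\}\to0$ [Komlós (1968)]. We use the classical facts on regular variation and domains of attraction in [Feller (1971), Chs. VIII, XVII].

Let $R_0$ be the function $R$ computed for $\xi$. Almost everywhere,
$$\frac{uq'(u)}{q(u)}=\frac{2}{1+R_0(1/u)}.$$
So, if $\limsup R_0<\infty$, there are $c,\beta,u_1>0$ such that
$$q(tu)\ge ct^\beta q(u)\qquad(t\ge1,\ tu\le u_1). \tag{14}$$
Suppose instead that $R_0(t)\to\infty$ along a sequence $t\to\infty$. Putting $\Lambda^2=R_0(t)$ and $u=\Lambda/t$, we get
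$$q(u)\le2P\{|\xi|>t\}\le2q(u/\Lambda),\qquad\Lambda\to\infty,\quad u\to0, \tag{15}$$
which excludes (14). A change of centering alters $q$ near zero by a bounded factor, and the same dichotomy holds for any centering. Thus (13) is equivalent to (14), and its failure gives (15).

(i) Suppose (13) holds. Choose $u_n>0$ so that
$$\frac n2E\big[1-e^{-u_n^2(a-\tilde a)^2}\big]=1.$$
By (14) and Helly's theorem, every subsequence has a further subsequence along which $u_na$ has an exponent $\varphi$ with $\varphi(1)=1$. Theorem 1 applies.

Suppose (13) fails. Along the sequence (15), take $n=\lfloor\varepsilon_0/q(u)\rfloor$. Let $w\ne0$ be orthogonal to columns $2,\dots,n$ of $A$ and depend only on them. On the event $\det A\ne0$ we have $x_1=Y/Y'$, where, given $w$, the variables $Y,Y'$ are independent copies of $\langle\mathbf a,w\rangle$.

With probability tending to 1, $w$ has more than $\varepsilon_0n$ nonzero coordinates. Otherwise Lemma 1, applied to all multiples of $w$, would make $A$ singular with conditional probability at least $0.9$. Scale $w$ so that its $\lceil\varepsilon_0n\rceil$-th largest coordinate in modulus has modulus $u$. By Lemma 1 and (15), with probability tending to 1,
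$$P\{|Y'|\le1\mid w\}\ge0.9,\qquad\psi(w/\Lambda)\ge\varepsilon_0^2/3 .$$
Furthermore,
$$\int_0^1\sum_i\big(1-|f(sw_i/\Lambda)|^2\big)\,ds\ge c\,\psi(w/\Lambda).$$
So for some $s\in[0,1]$ we have $|E[e^{isY/\Lambda}\mid w]|\le1-c_1$, with an absolute constant $c_1>0$. This implies $P\{|Y|\ge c_1\Lambda/2\mid w\}\ge c_1/4$. Hence $P\{|x_1|\ge c_1\Lambda/2\}$ stays away from zero, although $\Lambda\to\infty$.

(ii) If $R(t)\to0$, every exponent obtained in (i) has $\Pi=0$. Then $S$ is constant and $X_1=\eta_1/\eta_0$.

Conversely, the arctangent law implies (13), by (i). For every exponent obtained there, $X_1$ must have the Cauchy law. Now
$$E|X_1|^{is}=\frac{|ES^{is/2}|^2}{\cosh(\pi s/2)} .$$
It follows that $|ES^{is/2}|=1$ for all real $s$. So $S$ is constant, and $\Pi=0$ by (2). Thus the suitably centered row sums of $u_na$ converge to the standard normal law, which is equivalent to $R(t)\to0$.

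(iii) Suppose the tail varies regularly with index $-\alpha$. By Karamata's theorem, (13) holds and $\varphi(t)=t^{\alpha/2}$. A suitably scaled positive stable variable of index $\alpha/2$ then solves (3). The case $R(t)\to0$ was treated in (ii).

Conversely, let all the vectors converge. Then (13) holds. The empirical distribution of the sequence (4) determines the law of $S$ up to scale. Therefore all subsequences lead to the same law of $S$, up to scale.

Let $u_na$ have exponent $\varphi$ along some subsequence, and let $\tau>0$. For systems of order $\lfloor\tau n\rfloor$, the same variables have exponent $\tau\varphi$. The corresponding solution of (3) must be $c_\tau S$ for some $c_\tau>0$. For
$$h(t)=-\log Ee^{-tS}=E\varphi(t/S)$$
this means that $h(c_\tau^2t)=\tau h(t)$. The function $h$ is a continuous increasing bijection of $(0,\infty)$, so $h(st)h(1)=h(s)h(t)$ for all $s,t>0$. Hence $h(t)=Ct^{\alpha/2}$ with $0<\alpha\le2$, and $\alpha$ is the same for all subsequences. If $\alpha=2$, we are in case (ii).

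Let $\alpha<2$. The function $\omega(t)=\varphi(t)t^{-\alpha/2}$ is bounded, because $h(t)\ge\varphi(t)P\{S\le1\}$. It satisfies the multiplicative convolution equation
$$E\big[S^{-\alpha/2}\omega(t/S)\big]=C.$$
The Mellin transform $ES^{-z}=c^z\,\Gamma(1+2z/\alpha)/\Gamma(1+z)$ has no zeros on the line $\operatorname{Re}z=\alpha/2$. By Wiener's theorem, $\omega$ is constant.

Thus $\varphi(t)=t^{\alpha/2}$ for every subsequence. Consequently $nP\{u_n|a|>t\}\to ct^{-\alpha}$ along all $n$, with $c>0$. This implies regular variation of the tail. ∎

In (iii) the convergence of all joint distributions is used. We do not know whether convergence of $x_1$ alone to a law other than the Cauchy law forces regular variation.

**Corollary 1.** *Let the law of $a$ be nondegenerate, independent of $n$, and satisfy (13). Then there are constants $c_n>0$ such that the least singular value satisfies*
$$P\{c_ns_{\min}(A)\le t\}\to1-e^{-t-t^2/2},\qquad t\ge0 .$$

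*Proof.* For a standard Gaussian $(r\times r)$ matrix $W$, the variable $\sqrt r\,s_{\min}(W)$ has this limit law [Edelman (1988)]. Replace $a$ with $u_na$, pass to a subsequence with exponent $\varphi$, and smooth as before, with noise too small to affect $ns_{\min}(A)$. Put $m=ES^{-1}$. We show that $nm\,s_{\min}(A)$ has the stated limit. Choosing $c_n$ to match the medians then gives convergence along all $n$.

By (14), $p(t)\ge c\min(t^\beta,n)$ for $t\ge1$. Lemma 3 with large $s$ therefore shows that $N^{-1}\sum_i|z_i|^4$ is bounded in probability. In particular, $Z^TZ/N$ converges to $\Sigma$ jointly with the pair.

Let $d_i$ be the rows of $n^{-1/2}A^{-1}$, written as column vectors. Each $|d_i|$ is bounded in probability, by the preceding bound and (8) for a 1-kernel. Repeat the proof of Lemma 3 for the columns of $A$, with $|\mathcal R|=l$ and the additional requirement $\|U\|\le M\sqrt n$. The identity $U_i^T=U_i^TAA^{-1}$ gives
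$$|U_i^Tb_i|\,|d_i|\le M+M\sum_{j\in\mathcal R}|d_j| .$$
Hence $n^{-1}\sum_i|d_i|^4$ is also bounded in probability.

The matrix $n^{-1}\sum_id_id_i^T$ has norm $(ns_{\min}(A))^{-2}$. Compare it with the average of its last $r$ terms $d_id_i^T$. Given the unordered collection of rows, exchangeability bounds the mean square Hilbert–Schmidt distance between the two by $(rn)^{-1}\sum_i|d_i|^4$.

The last $r$ rows of $A^{-1}$ form the matrix $(U^TB)^{-1}U^T$, where $B$ consists of the last $r$ columns and $U$ is the frame of the complement of the others. By Lemma 6 and the proof of Theorem 1, the norm of the $r$-term average converges in distribution to
$$m\,\Big\|\frac1r\sum_{j\le r}S_j^{-1}e_je_j^T\Big\|,$$
where the $e_j^T$ are the rows of $W^{-1}$, independent of the $S_j$.

Replacing $S_j^{-1}$ with $m$ makes an error whose conditional mean square is at most $Cr^{-2}\sum_j|e_j|^4$. This tends to zero in probability as $r\to\infty$, by the fourth-moment bound above applied to the normal law. What remains is $m^2/(r\,s_{\min}(W)^2)$. ∎

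**Corollary 2.** *Let $a^{(n)}$ be Bernoulli with parameter $\rho_n\le1/2$. The arctangent law holds if and only if $n\rho_n-\log n\to\infty$.*

*Proof.* Under this condition, $P\{\det A=0\}\to0$ [Basak, Rudelson (2021)], and $a/\sqrt{n\rho_n(1-\rho_n)}$ has exponent $\varphi(t)=t$. Theorem 1 applies. If the condition fails, then along a subsequence $A$ has a zero column with probability bounded away from zero, and on this event $x=0$. ∎

## 4. EXAMPLES

1. Let $P\{a>t\}=t^{-2}$ for $t\ge1$. The elements are positive and have infinite variance, yet the arctangent law holds.

2. Let $P\{a>t\}=t^{-1}$ for $t\ge1$. The centered row sums have a totally skewed limit, but the skewness disappears from the solution. The component $x_1$ converges to a ratio of two independent Cauchy variables, with density
$$\frac{2\log|z|}{\pi^2(z^2-1)} .$$

3. Let $P\{a>t\}=1/\log t$ for $t\ge e$. Then (13) fails, and $x_1$ is not bounded in probability.

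4. Let $a=n^{-1/2}\eta+B_n$, where $B_n$ is an independent Bernoulli variable with parameter $\rho/n$, $\rho>0$. Each equation then contains on average $\rho$ gross errors. Theorem 1 applies with
$$\varphi(t)=t+\rho(1-e^{-t}).$$
Since $\Pi\ne0$, the variable $S$ is not constant, and the arctangent law fails for every $\rho>0$.
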